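\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\DC}{\mathbf{DC}^{(d,r)}(v)}

\begin{document}

\begin{frontmatter}

\title{A short proof of the SSD-core theorem for uniformly distributed
cooperative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ryz\'ak and \v{C}ern\'y studied the second order stochastic dominance core
(SSD-core) with transfer payments for games whose coalition values are uniform
on nondegenerate intervals. They showed that it can be nonempty only if the
mean game and the lower bound game are balanced, and that it is nonempty if the
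first is balanced and the second convex. We give a short, self-contained proof
of both implications. The risk of the grand coalition is divided by an
induction on subgames, whose step consists of one choice of a coalition and one
chain of inequalities. No adjustment process, tight coalitions or duality are
needed. We also observe that, in this model, a lower bound game gives a
nonempty SSD-core with every compatible balanced mean game exactly when its
core is large in the sense of Sharkey.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Players who cooperate under uncertainty have two things to divide: the expected
profit and the risk. If little is known about their preferences, it is natural
to ask that each coalition prefer its share to its own random worth under every
nondecreasing concave utility function. This is the requirement of second order
stochastic dominance, or SSD \citep{hadar}.

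Cooperative games with random values go back to \citet{charnes}. The separate
allocation of expectation and risk is due to \citet{suijs}, and
\citet{grabisch} survey the field. \citet{ryzak} introduced the SSD-core. Their
main result, Theorem~5 of that paper, relates its nonemptiness under uniform
distributions to two deterministic games, formed by the means and by the lower
bounds. The hard implication assumes that the lower bound game is convex. They
prove it by lowering a payoff vector one coordinate at a time and following the
coalitions whose constraints become tight.

The deterministic fact behind that implication is classical. In game theory it
is the result of \citet{sharkey} that convex games have large cores. In the
theory of submodular functions, which builds on \citet{edmonds}, it says that a
nonnegative submodular function has a nonnegative base; see also
\citet[Corollary~5.3]{lovasz}. Quoting this fact would only move the difficulty
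elsewhere, so we prove it.

Our proof starts from the marginal vector argument of \citet{shapley} and
\citet{edmonds}: delete a player, solve the subgame, and give that player the
remainder. Here the remainder is a share of risk, and the trouble is that it
may be negative. We make one change, and pass instead to a \emph{maximal
coalition that leaves a positive remainder}. Maximality then allows the whole
remainder to go to any player outside that coalition. We are not aware of an
earlier use of this choice for this purpose. The other ingredients are
standard, and Section~\ref{sec:comparison} compares the argument with the known
ones.

Our contribution is thus a simpler proof of the full theorem of Ryz\'ak and
\v{C}ern\'y (Theorem~\ref{thm:main}), relying on no cited result. As a
supplement, Proposition~\ref{prop:large} identifies the weakest condition on
the lower bound game alone that can replace convexity in it.

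\section{Model and stochastic dominance}

This section fixes the model, which is that of \citet{ryzak}, and proves the
dominance criterion for uniform distributions. The player set is
$N=\{1,\dots,n\}$, and $z(S)=\sum_{i\in S}z_i$ for a vector $z$ and
$S\subseteq N$.

\begin{defn}[Uniform stochastic TU-game]
A \emph{uniform stochastic TU-game} $(N,v)$ assigns to each nonempty
$S\subseteq N$ a random variable $v(S)\sim U[a_S,b_S]$, where $a_S<b_S$. Its
mean is $\mu_S=(a_S+b_S)/2$. We put $v(\emptyset)=a_\emptyset=\mu_\emptyset=0$.
\end{defn}

\begin{defn}[Payoffs with transfer payments]
A pair $(d,r)\in\R^N\times\R_+^N$ defines the \emph{stochastic payoff}
\[
x_i=d_i+r_i\,(v(N)-\mu_N),\qquad i\in N.
\]
It is \emph{efficient} when $d(N)=\mu_N$ and $r(N)=1$. In that case
$x(N)=v(N)$.
\end{defn}

\begin{defn}[Second order stochastic dominance]
For integrable random variables, $X\succeq_{SSD}Y$ means that
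\[
\E(u-X)^+\le \E(u-Y)^+\qquad\text{for all }u\in\R.
\]
\end{defn}

Since $\E(u-X)^+=\int_{-\infty}^uF_X(z)\,dz$, this is the usual comparison of
integrated distribution functions. The next criterion is well known. We derive
it from the standard quantile form of SSD \citep[cf.][]{ogryczak}, which also
covers the constant payoff of a coalition bearing no risk.

\begin{lemma}[SSD for uniform distributions]\label{lemma:ssd}
Let $X,Y$ be uniform on compact intervals, possibly single points, with left
endpoints $a_X,a_Y$ and means $\mu_X,\mu_Y$. Then $X\succeq_{SSD}Y$ if and only
if $a_X\ge a_Y$ and $\mu_X\ge\mu_Y$.
\end{lemma}

\begin{proof}
Suppose $X\succeq_{SSD}Y$. Taking $u=a_Y$ gives $X\ge a_Y$ almost surely, so
$a_X\ge a_Y$. Taking $u$ above both intervals gives $\mu_X\ge\mu_Y$.

Conversely, $X$ has the nondecreasing quantile function
$q(t)=a_X+2t(\mu_X-a_X)$, so
\[
\E(u-X)^+=\max_{0\le p\le1}\int_0^p(u-q(t))\,dt
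=\max_{0\le p\le1}p\,\bigl(u-(1-p)a_X-p\mu_X\bigr).
\]
The same formula holds for $Y$, and it is nonincreasing in both the left
endpoint and the mean.
\end{proof}

\begin{defn}[SSD-core]
The \emph{SSD-core with transfer payments}, $\DC$, consists of the efficient
stochastic payoffs $x$ with $x(S)\succeq_{SSD}v(S)$ for every $S\subseteq N$.
\end{defn}

Finally, a \emph{classical TU-game} $(N,w)$ is given by $w\colon2^N\to\R$ with
$w(\emptyset)=0$. Its \emph{core} and \emph{nonnegative cost core} are
\begin{align*}
\core(w)&=\{z\in\R^N: z(N)=w(N),\ z(S)\ge w(S)\ \ \forall S\subseteq N\},\\
\core_{cost}(w)&=\{z\in\R_+^N: z(N)=w(N),\ z(S)\le w(S)\ \ \forall S\subseteq N\}.
\end{align*}
The game is \emph{balanced} if $\core(w)\ne\emptyset$. It is \emph{convex} if
$w(S)+w(T)\le w(S\cap T)+w(S\cup T)$ for all $S,T$, and \emph{concave} if $-w$
is convex. The numbers $\mu_S$ and $a_S$ form two classical games, the
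\emph{mean game} $(N,\mu)$ and the \emph{lower bound game} $(N,a)$.

\section{Nonemptiness of the SSD-core}

We first prove the combinatorial step, Lemma~\ref{lemma:share}, and deduce the
theorem. The material after the theorem is not needed for its proof.

In the lemma, one may think of $e(S)$ as the largest loss that coalition $S$
will accept, and of $e(N)$ as the loss to be divided.

\begin{lemma}[Dividing the risk]\label{lemma:share}
If $(N,e)$ is a concave game with $e\ge0$, then
$\core_{cost}(e)\ne\emptyset$.
\end{lemma}

\begin{proof}
We use induction on $|N|$. If $e(N)=0$, in particular if $N=\emptyset$, the
zero vector works. Otherwise let $T$ be an inclusion-wise maximal coalition
with
\[
e(T)<e(N).
\]
It exists because $e(\emptyset)=0$, and $T\ne N$. By induction, the subgame on
$T$ has a vector $\rho$ in its nonnegative cost core. Extend $\rho$ to $N$ by
giving $e(N)-e(T)$ to one player outside $T$, and $0$ to the other players
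outside $T$.

Then $\rho\ge0$, $\rho(N)=e(N)$, and $\rho(S)\le e(S)$ for $S\subseteq T$. For
any other $S$, maximality of $T$ gives $e(N)\le e(S\cup T)$, so by concavity
\begin{equation}\label{eq:step}
\begin{aligned}
\rho(S)&\le\rho(S\cap T)+e(N)-e(T)\\
&\le e(S\cap T)+e(S\cup T)-e(T)\le e(S).
\end{aligned}
\end{equation}
Hence $\rho\in\core_{cost}(e)$.
\end{proof}

\begin{thm}[Ryz\'ak and \v{C}ern\'y]\label{thm:main}
For every uniform stochastic TU-game $(N,v)$,
\begin{align*}
&\DC\ne\emptyset\implies\core(\mu)\ne\emptyset\text{ and }\core(a)\ne\emptyset,\\
&(N,a)\text{ is convex and }\core(\mu)\ne\emptyset\implies\DC\ne\emptyset.
\end{align*}
In the second implication, every $d\in\core(\mu)$ can be completed to a pair
$(d,r)$ whose payoff lies in $\DC$.
\end{thm}

\begin{proof}
Put $K=\mu_N-a_N>0$. For an efficient pair $(d,r)$, the variable $x(S)$ is
uniform, possibly constant, with mean $d(S)$ and left endpoint $d(S)-Kr(S)$.
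For $S=N$ these equal $\mu_N$ and $a_N$. By Lemma~\ref{lemma:ssd},
\begin{equation}\label{eq:reduction}
x\in\DC\iff d\in\core(\mu)\ \text{ and }\ d-Kr\in\core(a).
\end{equation}
This gives the first implication.

For the second, take any $d\in\core(\mu)$ and set $e(S)=d(S)-a_S$. This game is
concave because $a$ is convex, it is nonnegative because
$d(S)\ge\mu_S\ge a_S$, and $e(N)=K$. Take $\rho\in\core_{cost}(e)$ from
Lemma~\ref{lemma:share} and put $r=\rho/K$. Then $r\ge0$, $r(N)=1$, and
$d(S)-Kr(S)\ge d(S)-e(S)=a_S$ for all $S$, with equality for $S=N$. By
\eqref{eq:reduction}, $x\in\DC$.
\end{proof}

The following example shows why the induction may have to delete several
players at once.

\begin{example}
Let $n=3$, and let $v(S)$ be uniform on $[0,2]$, $[1,9]$ and $[9,15]$ for
$|S|=1,2$ and $3$, respectively. The lower bound game is convex, and
$d=(2,5,5)\in\core(\mu)$. The game $e$ takes the values $2,5,5$ on singletons,
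$6,6,9$ on pairs, and $3$ on $N$. Deleting any single player leaves a negative
remainder. The proof chooses $T=\{1\}$ and obtains, for instance,
$\rho=(2,1,0)$. Thus $r=(\frac23,\frac13,0)$, and the worst case payoff
$d-\rho=(0,4,5)$ lies in $\core(a)$.
\end{example}

\citet{ryzak} discuss the gap between balancedness and convexity of $(N,a)$.
For conditions on $(N,a)$ alone, \eqref{eq:reduction} closes this gap.
Following \citet{sharkey}, call $\core(a)$ \emph{large} if for every $z\in\R^N$
with $z(S)\ge a_S$ for all $S$, there is $y\in\core(a)$ with $y\le z$.

\begin{proposition}[Large cores]\label{prop:large}
A classical TU-game $(N,a)$ has a large core if and only if $\DC\ne\emptyset$
for every uniform stochastic TU-game $(N,v)$ with lower bound game $(N,a)$ and
a balanced mean game.
\end{proposition}

\begin{proof}
Suppose the core is large and $d\in\core(\mu)$. Choose $y\in\core(a)$ with
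$y\le d$. Then $r=(d-y)/K$ is nonnegative, $r(N)=1$, and \eqref{eq:reduction}
applies.

Conversely, let $z(S)\ge a_S$ for all $S$, and let $\varepsilon>0$. For
nonempty $S$ put $\mu_S=z(S)+\varepsilon|S|$ and $b_S=2\mu_S-a_S>a_S$. The
resulting uniform game has $\core(\mu)=\{z+\varepsilon\mathbf1\}$, so its
SSD-core is nonempty. By \eqref{eq:reduction}, some $y^\varepsilon\in\core(a)$
satisfies $y^\varepsilon\le z+\varepsilon\mathbf1$. Since $\core(a)$ is compact,
a limit point as $\varepsilon\to0$ gives $y\in\core(a)$ with $y\le z$.
\end{proof}

\subsection{Comparison with earlier proofs}\label{sec:comparison}

Equivalence \eqref{eq:reduction} appears in \citet{ryzak} as an intersection of
one core with a translate of another, so the difference lies in
Lemma~\ref{lemma:share}. A step of this kind cannot be avoided: by
Proposition~\ref{prop:large}, Theorem~\ref{thm:main} itself implies that convex
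games have large cores. The established routes to it that we know are the
following.

\begin{itemize}
\item \emph{Tight coalitions.} One obtains a maximal $\rho\ge0$ subject to
$\rho(S)\le e(S)$, by compactness or by adjusting the coordinates in turn. A
perturbation shows that every player lies in a coalition with $\rho(S)=e(S)$.
One then proves that such coalitions are closed under union, and concludes that
$N$ is one of them. This is the classical polymatroid technique
\citep{edmonds,schrijver}. The proof of \citet{ryzak} is an iterative version
of it.

\item \emph{Monotonization.} One replaces $e$ by
$\bar e(S)=\min_{R\supseteq S}e(R)$, proves that $\bar e$ is again concave, and
then runs the marginal vector argument on $\bar e$
\citep[see][Chapter~44]{schrijver}.

\item \emph{Duality.} The lemma follows from the min--max formula for
submodular minimization \citep[see][]{bach}, and from the sandwich theorem of
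\citet{frank}. Both are stronger results that need their own proofs.
\end{itemize}

The proof of Lemma~\ref{lemma:share} needs no extremal vector, perturbation,
closure property, monotonized game or separation theorem. Each coordinate is
assigned once, and concavity is applied in a single inequality. If $e$ is
strictly increasing, then $T=N\setminus\{i\}$ for some $i$, and the proof is
exactly the marginal vector argument. The constraint $\rho\ge0$ therefore costs
only the choice of $T$, beyond the usual proof that a convex game is balanced.

The estimate \eqref{eq:step} is of a standard type, used to join a solution on
$T$ to a solution of the contracted game $S\mapsto e(S\cup T)-e(T)$ on
$N\setminus T$ \citep[see][]{bach}. Recursions on extremal coalitions also
occur in \citet{fujishige} and \citet{dutta}, where coalitions are selected by
average value. Selecting $T$ by the threshold $e(N)$ removes the contracted
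problem, since every nonnegative division of the remainder solves it.

\section{Conclusion}

For uniform coalition values, a payoff with transfer payments lies in the
SSD-core exactly when its mean lies in $\core(\mu)$ and its worst case lies in
$\core(a)$. When the lower bound game is convex, one induction on subgames
supplies suitable risk shares for any mean in $\core(\mu)$. This proves the
theorem of Ryz\'ak and \v{C}ern\'y from the definitions. The same equivalence
shows that largeness of the core is the weakest hypothesis on the lower bound
game alone that can take the place of convexity.

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{bach}
Bach, F., 2010. Convex analysis and optimization with submodular functions: a
tutorial. arXiv:1010.4207.

\bibitem[Charnes and Granot(1973)]{charnes}
Charnes, A., Granot, D., 1973. Prior solutions: extensions of convex nucleus
solutions to chance-constrained games. Report, Defense Technical Information
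Center.

\bibitem[Dutta and Ray(1989)]{dutta}
Dutta, B., Ray, D., 1989. A concept of egalitarianism under participation
constraints. Econometrica 57, 615--635.

\bibitem[Edmonds(1970)]{edmonds}
Edmonds, J., 1970. Submodular functions, matroids, and certain polyhedra. In:
Combinatorial Structures and Their Applications. Gordon and Breach, pp.~69--87.

\bibitem[Frank(1982)]{frank}
Frank, A., 1982. An algorithm for submodular functions on graphs. Annals of
Discrete Mathematics 16, 97--120.

\bibitem[Fujishige(1980)]{fujishige}
Fujishige, S., 1980. Lexicographically optimal base of a polymatroid with
respect to a weight vector. Mathematics of Operations Research 5, 186--196.

\bibitem[Grabisch and Lorenzini(2026)]{grabisch}
Grabisch, M., Lorenzini, S., 2026. Cooperative games with uncertainty: a
survey. arXiv:2603.00211.

\bibitem[Hadar and Russell(1969)]{hadar}
Hadar, J., Russell, W.R., 1969. Rules for ordering uncertain prospects.
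American Economic Review 59, 25--34.

\bibitem[Lov\'asz(2023)]{lovasz}
Lov\'asz, L., 2023. Submodular setfunctions on sigma-algebras, version 2.
arXiv:2302.04704.

\bibitem[Ogryczak and Ruszczy\'nski(2002)]{ogryczak}
Ogryczak, W., Ruszczy\'nski, A., 2002. Dual stochastic dominance and related
mean-risk models. SIAM Journal on Optimization 13, 60--78.

\bibitem[Ryz\'ak and \v{C}ern\'y(2024)]{ryzak}
Ryz\'ak, D., \v{C}ern\'y, M., 2024. Stochastic cooperative games of risk averse
players and application to multiple newsvendors problem. arXiv:2410.19002.

\bibitem[Schrijver(2003)]{schrijver}
Schrijver, A., 2003. Combinatorial Optimization: Polyhedra and Efficiency.
Springer.

\bibitem[Shapley(1971)]{shapley}
Shapley, L.S., 1971. Cores of convex games. International Journal of Game
Theory 1, 11--26.

\bibitem[Sharkey(1982)]{sharkey}
Sharkey, W.W., 1982. Cooperative games with large cores. International Journal
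of Game Theory 11, 175--182.

\bibitem[Suijs et~al.(1999)]{suijs}
Suijs, J., Borm, P., De Waegenaere, A., Tijs, S., 1999. Cooperative games with
stochastic payoffs. European Journal of Operational Research 113, 193--205.

\end{thebibliography}

\end{document}
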